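# Load Sharing without Force/Torque Information: What the Motion of Cooperating Six-Joint Arms Reveals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the contact wrenches can be learned, without force/torque sensors, when $N$ arms with unknown dynamics rigidly grasp an unknown object. The arms have six revolute joints of arbitrary known geometry and work away from singularities. Suppose that any two of them have skew first axes or skew last axes. We prove that the coupled dynamics then determine every viscous and Coulomb friction coefficient, and determine each arm's dynamics up to one fictitious rigid body at its grasp. The skew condition is also necessary for this to hold for all arm geometries. Under the same condition, with an exciting trajectory, small initial errors and no Coulomb friction, we compute the limiting contact wrenches of a known decentralized adaptive scheme. They generically miss the prescribed load sharing. In this setting, exactly $10(N-1)$ calibration numbers are necessary and sufficient for asymptotically exact load sharing, and a communication-free controller attains the bound.

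## 1. Introduction

When several arms carry one object, its motion depends only on the sum of their wrenches. The individual wrenches decide how the load is divided and how hard the object is squeezed. They are well understood when the dynamics are known (Erhart and Hirche, 2015; Flight and Gosselin, 2026).

Verginis et al. (2016) proposed a decentralized quaternion-based controller that uses load-sharing coefficients and no force/torque measurements, together with an adaptive version for unknown arm and object dynamics. Their analysis concerns tracking, and a remark asserts internal force regulation for both versions. Later work treats disturbances (Verginis et al., 2017), unknown grasp geometry (Culbertson et al., 2021; Aghili, 2022) and identification of the load (Fan et al., 2017). Verginis et al. (2019) observe that adaptation creates internal forces, because the dynamics are not compensated exactly. This leaves a basic question. Once the team has learned everything that its motion can teach it, what remains unknown about the individual wrenches?

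The question is one of identifiability. Robot dynamics are linear in the inertial parameters (Atkeson et al., 1986), and the identifiable combinations of a given mechanism can be found numerically (Gautier, 1991). For open chains, Wensing et al. (2024) prove that the invisible parameter changes are generated by inertia transfers across joints. Their treatment of closed loops is limited to simple ones, such as those formed by joint motors. For general closed chains, there are rules that produce invisible changes (Khalil and Bennis, 1995; Ros et al., 2012), and Sun et al. (2025) give geometric rules that they validate on two parallel robots. The difficulty is to prove that closing the loops hides nothing else. We know of no such theorem for cooperating spatial arms.

In this paper, we answer the question for arms with six revolute joints (6R arms) and known kinematics. The contributions are as follows.

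1. We characterize the placements of first and last axes for which, whatever the arm geometry, grasping hides only one rigid body per arm (Theorem 1).
2. For such teams, we show that the adaptive law of Verginis et al. (2016), with Christoffel Coriolis matrices, makes each arm asymptotically carry a fixed virtual body. We compute this body (Theorem 2).
3. For such teams, we show that exact load sharing requires $10(N-1)$ calibration numbers, even with unlimited communication. This many suffice without communication (Theorem 3).

The last two results assume an exciting trajectory, small initial errors and no Coulomb friction. The main tool is a kinematic fact: the Jacobian determinant of a 6R arm, unless it vanishes identically, contains a second harmonic of the third or the fourth joint angle. We exploit it by sending that angle to imaginary infinity. The idea of studying linkages at such limits comes from bond theory (Hegedüs et al., 2013).

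Section 2 collects the geometric background, and Section 3 gives the model and the problem. The results are proved in Section 4 and illustrated in Section 5. Section 6 concludes.

## 2. Notation and Preliminaries

### 2.1 Notation

The imaginary unit is $\mathrm i$, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. The matrix $S(a)$ satisfies $S(a)b=a\times b$. Dot and cross products are extended to $\mathbb C^3$ bilinearly. The pseudoinverse of $\Gamma$ is $\Gamma^+$. We identify a symmetric matrix $\Lambda$ with the form $\Lambda(s,s')=s^T\Lambda s'$.

### 2.2 Twists and Lines

A twist $s=(\omega,\nu)\in\mathfrak g=\mathbb C^6$ represents the velocity field $y\mapsto\omega\times y+\nu$. Two twists are *reciprocal* if $\omega\cdot\nu'+\omega'\cdot\nu=0$. Up to scale, the nonzero self-reciprocal twists are the lines of complex projective space, and two lines meet exactly when they are reciprocal (Pottmann and Wallner, 2001). The line through $y$ with direction $z$ is $(z,y\times z)$.

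An *axis* is a real line with unit direction, taken together with its point at infinity. Axes are *concurrent* if they have a common point, so parallel axes are concurrent. Two axes without a common point are *skew*.

Rotation by $t$ about an axis $s$ acts on twists by $\rho(t)=\exp(t\,\mathrm{ad}_s)$. It multiplies three two-dimensional subspaces $\mathfrak g_0,\mathfrak g_+,\mathfrak g_-$ by $1,e^{\mathrm it},e^{-\mathrm it}$, respectively. In coordinates where $s=(e_3,0)$, and with $n_\pm=e_1\mp\mathrm ie_2$,

$$\mathfrak g_0=\mathrm{span}\{(e_3,0),(0,e_3)\},\qquad \mathfrak g_\pm=\mathrm{span}\{(n_\pm,0),(0,n_\pm)\}.$$

Let $\Pi$ be the projective plane $n_-\cdot y=0$, and let $[n_-]$ be the point at infinity in direction $n_-$. The following facts are immediate in these coordinates.

- The real points of $\Pi$ are those of $s$.
- The only directions $\omega$ in $\Pi$ with $\omega\cdot\omega=0$ are the multiples of $n_-$.
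- The lines in $\Pi$ form $\mathfrak h=\mathbb Cs+\mathfrak g_-$, and those through $[n_-]$ form $\mathfrak g_-$.
- The reciprocal complements of $\mathfrak h$ and of $\mathfrak g_0+\mathfrak g_-$ are $\mathfrak h$ and $\mathfrak g_-$, respectively.

**Lemma 1.** Let $s,s'$ be axes on distinct lines. Let $P$ be their common point or, if they are skew, the point of $s$ nearest to $s'$. Suppose that a complex line $\ell$ meets $s$ and every copy of $s'$ rotated about $s$. If $s,s'$ are concurrent, then $P\in\ell$. If they are skew, then $\ell$ has a direction $\omega\ne0$ perpendicular to $s$, and either $P\in\ell$ or $\omega\cdot\omega=0$.

*Proof.* In the concurrent case, all these axes pass through $P$ and do not lie in one plane. A line meeting all of them must contain $P$.

In the skew case, take $P=0$, $s=(e_3,0)$ and $s'=(z,de_1\times z)$, where $z=(0,z_2,z_3)$ and $dz_2\neq0$. For $\ell=(\omega,\nu)$, reciprocity gives $\nu_3=0$ and

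$$dz_2\omega_3+(z_2\nu-dz_3\omega)\cdot\hat e=0$$

for all real unit vectors $\hat e\perp e_3$. Hence $\omega_3=0$ and $\nu=(dz_3/z_2)\omega$. Since $\omega\cdot\nu=0$, either $\nu=0$ or $\omega\cdot\omega=0$. ∎

A *body* is a vector $\pi=(m,\mu,I)\in\mathbb R^{10}$ consisting of a mass, a first moment and a symmetric inertia tensor. No positivity is required. Its inertia is the *rigid form*

$$\mathcal I_\pi=\begin{bmatrix}I&S(\mu)\\S(\mu)^T&mI_3\end{bmatrix}.\tag{1}$$

For all $y,z\in\mathbb C^3$, it satisfies

$$\mathcal I_\pi\big((z,y\times z),(0,z)\big)=0.\tag{2}$$

### 2.3 Complex Unit Quaternions

Allowing complex positions and unit quaternions gives the group

$$G=\{(p,\xi)\in\mathbb C^3\times\mathbb C^4:\xi^T\xi=1\}\cong\mathbb C^3\rtimes SL_2(\mathbb C).$$

It is a smooth, irreducible, simply connected variety with Lie algebra $\mathfrak g$. We use two standard facts.

**(F1)** A dominant morphism between irreducible complex varieties of equal dimension is a finite unramified covering over a nonempty Zariski-open set.

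**(F2)** If $Z$ is a proper analytic subset of a connected complex manifold $X$, then $X\setminus Z$ is connected and its fundamental group maps onto that of $X$. If $Z$ has codimension at least two, this map is an isomorphism, and holomorphic functions on $X\setminus Z$ extend to $X$.

## 3. Problem Formulation

Consider $N\geq2$ fixed-base 6R arms that rigidly grasp an object under uniform gravity. All kinematic data are known. Joint motions are measured and joint torques are commanded.

### 3.1 Kinematics

Let $x\in SE(3)$ be the pose of a frame fixed in the object, and let $v=[\dot p^T,\omega^T]^T$ be its velocity. Arm $i$ has joint angles $q_i\in\mathbb R^6$, with $x=F_i(q_i)$ and $v=J_i\dot q_i$. The object moves in a connected open set $\Omega$, on which every arm has an analytic inverse kinematics $q_i(x)$ with $J_i$ invertible. This set may be arbitrarily small.

The first axis $a_i$ of arm $i$ is fixed in the inertial frame. Its last axis $b_i$ is fixed in the object.

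### 3.2 Dynamics

The vector $\theta_i\in\mathbb R^{78}$ contains ten inertial parameters per link. It also contains a rotor inertia, a viscous coefficient and a Coulomb coefficient per joint. Rotor inertias add a constant diagonal term to the joint-space inertia matrix $B_i$. The potential energy is $U_i$, and the friction torque is $D_i\dot q_i+D_i'\,\mathrm{sgn}\,\dot q_i$, with $D_i,D_i'$ diagonal. The object is a body $\theta_O\in\mathbb R^{10}$.

Let $u_i=J_i^{-T}\tau_i$ be the wrench produced by the joint torques $\tau_i$, and let $w_i$ be the wrench that arm $i$ exerts on the object. Both are referred to the origin of the object frame. Then

$$\begin{aligned}
Y_i\theta_i&:=M_i\dot v+C_iv+g_i+J_i^{-T}(D_i\dot q_i+D_i'\,\mathrm{sgn}\,\dot q_i)=u_i-w_i,\\
Y_O\theta_O&:=M_O\dot v+C_Ov+g_O=\textstyle\sum_iw_i,
\end{aligned}\tag{3}$$

where $M_i=J_i^{-T}B_iJ_i^{-1}$ and the regressors are functions of $(x,v,\dot v)$. All Coriolis matrices are the Christoffel (Levi-Civita) ones. Thus $C$ depends linearly on the matrix field $M$, and $\dot M-2C$ is skew-symmetric.

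With $\theta=(\theta_1,\dots,\theta_N,\theta_O)$ and $Y=[Y_1,\dots,Y_N,Y_O]$, the coupled dynamics are

$$Y(x,v,\dot v)\,\theta=\textstyle\sum_iu_i.\tag{4}$$

For physical parameters, $\tilde M=M_O+\sum_iM_i$ is positive definite. We write $\tilde C=C_O+\sum_iC_i$.

The parameter changes that no motion in $\Omega$ can detect form the subspace

$$\mathcal K=\{\delta:Y\delta\equiv0\text{ on }\Omega\times\mathbb R^{12}\}.$$

Let $\iota_i\pi$ be the change of $\theta_i$ that attaches the body $\pi$, described in the object frame, to the last link of arm $i$. Then $Y_i\iota_i=Y_O$, so $\mathcal K$ contains the space of *transfers*

$$\mathcal T=\{(\iota_1\pi_1,\dots,\iota_N\pi_N,-\textstyle\sum_i\pi_i):\pi_i\in\mathbb R^{10}\}.$$

We call the team *separable* if, for every $\delta\in\mathcal K$, there are bodies $\pi_i$ with $Y_i\delta_i\equiv Y_O\pi_i$ for all $i$. In that case $\delta_O=-\sum_i\pi_i$, and any two models with the same coupled dynamics predict contact wrenches that differ only by terms $Y_O\pi_i$.

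Fix a desired trajectory $x_d$, load-sharing coefficients $c_i\ge0$ with $\sum_ic_i=1$, and bounded continuous internal wrenches $w_{i,d}(t)$ with $\sum_iw_{i,d}=0$. The control objective is that, as $t\to\infty$,

$$\mathrm{dist}(x,x_d)\to0,\quad v-v_d\to0,\quad\dot v-\dot v_d\to0,\tag{5a}$$

$$w_i-c_iY_O\theta_O-w_{i,d}\to0\quad\text{for all }i.\tag{5b}$$

**Problem 1.** Decide when the team is separable, and find the least prior information about $\theta$ with which (5) can be achieved.

## 4. Main Results

### 4.1 Pivot Joints

We first study one arm and drop its index. Let $s_1,\dots,s_6$ be its axes. They are the columns of the spatial Jacobian $J_s$ when written in the inertial frame, and of the body Jacobian $J_b$ when written in the object frame. Both matrices have the same determinant $\Delta(q)\not\equiv0$. In particular, consecutive axes lie on distinct lines.

Increasing $q_j$ by $t$ turns $\Delta$ into

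$$\det\big(s_1,\dots,s_j,\rho(t)s_{j+1},\dots,\rho(t)s_6\big),$$

where $\rho$ and $\mathfrak g_\pm$ refer to $s_j$. Since $\dim\mathfrak g_\pm=2$, any determinant whose columns are constant or multiplied by $\rho(t)$ has trigonometric degree at most two.

Call joint $j$ a *pivot* if $\Delta$ has degree exactly two in $q_j$. Call real values of the other five angles *admissible* if the coefficient of $e^{2\mathrm iq_j}$ is nonzero there. Laplace expansion shows that, at admissible values:

**(P)** The $\mathfrak g_-$ components of $s_1,\dots,s_{j-1}$ span $\mathfrak g_-$, and the $\mathfrak g_+$ components of $s_{j+1},\dots,s_6$ span $\mathfrak g_+$.

**Lemma 2.** Every 6R arm with $\Delta\not\equiv0$ has a pivot at joint 3 or joint 4.

*Proof.* Concurrency of three consecutive axes does not depend on the configuration, because the common point lies on the middle axis.

Let $\mathfrak g_\pm,\mathfrak h,\Pi$ refer to $s_3$, and use coordinates fixed in link 2. Up to a nonzero constant, the coefficient of $e^{2\mathrm it}$ for $j=3$ is $\alpha\beta$. Here $\alpha$ is the determinant of the $\mathfrak g_-$ components of $s_1,s_2$, and $\beta$ is the determinant of $s_4,s_5,s_6$ in $\mathfrak g/\mathfrak h$. Suppose that joint 3 is not a pivot. By analyticity, $\alpha\equiv0$ or $\beta\equiv0$.

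*If $\alpha\equiv0$, then $s_1,s_2,s_3$ are concurrent.* By conjugation, the $\mathfrak g_+$ components of $s_1,s_2$ are dependent. Hence some line $\ell\subset\Pi$ through $[n_-]$ meets both axes. The axis $s_2$ meets $\Pi$ in a single point $P_2\neq[n_-]$, so $\ell$ is the line joining these two points and does not depend on $q_2$. Lemma 1 therefore applies to $(s_2,s_1)$.

If these two axes were skew, $\ell$ would be a finite line with direction $n_-$ perpendicular to $s_2$. Then $s_2$ would be parallel to $s_3$, which puts $P_2$ and $\ell$ at infinity, a contradiction. So $s_1,s_2$ meet at a real point of $\ell\subset\Pi$, which lies on $s_3$.

*If $\beta\equiv0$, then $s_3,s_4,s_5$ are concurrent.* Assume they are not. Let $P\in s_5$ be the point given by Lemma 1 for $(s_5,s_6)$, and let $P'$ be the point at infinity of $s_5$. We claim that $s_3$ contains $P$ or $P'$ for every $q_4$.

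This is clear if $s_5$ and $s_3$ coincide. Otherwise, $s_4$ and $s_5$ each meet $\Pi$ in one point. These points differ, since a common point would be real and would lie on $s_3$. Their join $\ell$ is the only line in $\Pi$ that meets both axes, and it does not depend on $q_5$. Since $\beta\equiv0$, it meets $s_6$ for every $q_5$. By Lemma 1, either $P\in\Pi$, or $n_-$ is perpendicular to $s_5$. In the first case $P\in s_3$, and in the second $P'\in s_3$. This proves the claim.

One of $P,P'$ therefore lies on $s_3$ for infinitely many rotation angles about $s_4$. A real point off $s_4$, finite or infinite, does so for at most two angles. So that point lies on $s_4$, contradicting the assumption.

Thus, if joint 3 is not a pivot, one of the triples $(1,2,3)$ and $(3,4,5)$ is concurrent. Reversing the chain shows that, if joint 4 is not a pivot, one of $(4,5,6)$ and $(2,3,4)$ is concurrent. If $(1,2,3)$ and $(4,5,6)$ are both concurrent, a line through their common points is reciprocal to all six axes. In each of the other three combinations, four axes are concurrent and hence linearly dependent. All four combinations give $\Delta\equiv0$. ∎

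Fix a pivot $j$. A function of $q$ is *bounded at the pivot* if, for all admissible values of the other angles, it stays bounded as $|\mathrm{Im}\,q_j|\to\infty$.

**Lemma 3.** The matrices $J_s^{-1}$ and $J_b^{-1}$ are bounded at the pivot. So is $J_b^{-T}BJ_b^{-1}$, for arbitrary real link and rotor parameters.

*Proof.* The coefficients of $e^{\pm2\mathrm iq_j}$ in $\Delta$ are conjugate and nonzero, so $|\Delta|$ grows like $e^{2|\mathrm{Im}\,q_j|}$. In each Jacobian, changing $q_j$ rotates some columns about one axis and fixes the rest. The numerators in Cramer's rule therefore have degree at most two, which proves the first claim.

Now fix a body twist $s$ and let $\dot q=J_b^{-1}s$, which is bounded. For $k<j$, the twist of link $k$ in its own frame is computed from the base, using $\dot q_1,\dots,\dot q_k$. For $k\ge j$, it is computed from the object, using $s$ and $\dot q_{k+1},\dots,\dot q_6$. The coefficients in neither computation involve $q_j$. Hence all link and rotor energies are bounded, and polarization gives the second claim. ∎

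The forward kinematics extends to a holomorphic map $F:\mathbb C^6\to G$, which is $4\pi$-periodic in each angle. Call $\phi(q)$ a *pose function* if $\phi=f\circ F$ with $f$ holomorphic on all of $G$.

**Lemma 4.** A pose function that is bounded at the pivot is constant.

*Proof.* At admissible values, $\phi$ is entire, periodic and bounded in $q_j$. By Liouville's theorem it is independent of $q_j$ there, and by analyticity it is so everywhere.

Differentiate $f$ along the left-invariant or the right-invariant vector field of a twist $s$. The resulting pose function is $\nabla\phi^TJ_b^{-1}s$ or $\nabla\phi^TJ_s^{-1}s$. Since $\nabla\phi$ is independent of $q_j$, Lemma 3 shows that this function is again bounded at the pivot. By induction, all iterated derivatives give pose functions independent of $q_j$.

Taylor expansion and the identity theorem now show that $f(hF(q)h')$ is independent of $q_j$ for all $h,h'\in G$. Differentiating in $q_j$, the right-invariant field of $\mathrm{Ad}_hs_j$ annihilates $f$ at $hF(q)h'$. Since $h'$ is arbitrary, it annihilates $f$ everywhere. The twists $\mathrm{Ad}_hs_j$ span $\mathfrak g$, so $f$ is constant. ∎

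### 4.2 Identifiability of the Contact Wrenches

We return to the team and consider the following placement condition.

**(S)** For all $i\neq l$, the axes $a_i,a_l$ are skew or the axes $b_i,b_l$ are skew.

Under (S), the inverse kinematics of two arms cannot branch along the same hypersurface. The next lemma uses this to split an identity for the team into statements about single arms.

**Lemma 5.** Assume (S). For each $i$, let $\phi_i(q_i)$ be a trigonometric polynomial divided by a power of $\Delta_i$. Suppose that $\sum_i\phi_i(q_i(x))$ equals a polynomial in $(p,\xi)$ on a nonempty open subset of $\Omega$. Then every $\phi_i$ extends to a pose function.

*Proof.* In the variables $e^{\mathrm iq_{ik}/2}$, the map $F_i$ is a dominant morphism $(\mathbb C^*)^6\to G$. Let $G\setminus Z_i$ be the largest Zariski-open set over which it is a finite unramified covering. By (F1), $Z_i\ne G$.

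Changing the first angle multiplies $F_i$ on the left by a rotation about $a_i$. Changing the last angle multiplies it on the right by a rotation about $b_i$. Both groups preserve $Z_i$ and, being connected, preserve each of its irreducible components.

Two skew axes generate $\mathfrak{se}(3)$. Indeed, the generated algebra projects onto $\mathfrak{so}(3)$, so it contains either all translations or no nonzero one. In the latter case it generates a compact group, which fixes a point, and that point would lie on both axes. By (S), a hypersurface contained in $Z_i\cap Z_l$ would therefore be invariant under all left or all right translations of $G$. This is impossible, so $Z_i\cap Z_l$ has codimension at least two.

Put $X=G\setminus Z_i$ and $X'=G\setminus\bigcup_{l\ne i}Z_l$. Choose a real pose in $X\cap X'$ near which the identity holds, and let $f$ be the germ of $\phi_i(q_i(x))$ there. This germ continues analytically along every path in $X$. By the identity, it also continues along every path in $X'$.

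By (F2), loops in $X$, in $X'$ and in $X\cap X'$ produce the same set of branches of $f$. The two monodromy actions on this set agree on loops in $X\cap X'$. By van Kampen's theorem, they factor through the fundamental group of $X\cup X'$. That group is trivial, because the complement of $X\cup X'$ in $G$ has codimension at least two.

Hence $f$ is single-valued on $X\cup X'$, and it extends to $G$ by (F2). The identity theorem gives $\phi_i=f\circ F_i$. ∎

We can now answer the first part of Problem 1.

**Theorem 1.** Fix axes $a_1,\dots,a_N$ in the inertial frame and $b_1,\dots,b_N$ in the object.

(i) If (S) holds, every team of 6R arms with these first and last axes is separable, on every region $\Omega$ as in Section 3.1. Moreover, every $\delta\in\mathcal K$ has zero friction components.

(ii) If (S) fails, some team of 6R arms with these first and last axes is not separable on some such region.

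*Proof of (i).* Let $\delta\in\mathcal K$, and evaluate $B_i,U_i,D_i,D_i'$ and the object potential $U_O$ at $\delta$. Choose a pose and a velocity with all joint rates nonzero, and let $\sigma_i=\mathrm{sgn}\,\dot q_i$.

Scaling the velocity by $\chi\neq0$ multiplies the gravity, Coulomb, viscous and Coriolis terms by $1,\mathrm{sgn}\,\chi,\chi,\chi^2$, respectively. These functions are linearly independent, and $\dot v$ is arbitrary. Near the chosen pose we therefore have

$$\begin{aligned}
&\textstyle\sum_iJ_{b,i}^{-T}B_iJ_{b,i}^{-1}=-\mathcal I_{\delta_O},&&\textstyle\sum_iU_i=\mathrm{const}-U_O,\\
&\textstyle\sum_iJ_{b,i}^{-T}D_iJ_{b,i}^{-1}=0,&&\textstyle\sum_iJ_{b,i}^{-T}D_i'\sigma_i=0.
\end{aligned}\tag{6}$$

By Lemma 5, every entry of every summand is a pose function.

Fix one arm and a pivot $j$, and write all twists in the object frame. In this frame $s_6$ is constant, while $s_1$ sweeps an open set of axes as the pose varies. Let $\mathcal I^c$ be the combined inertia of links $j,\dots,6$. It is a rigid form that does not depend on $q_j$.

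*Inertia.* By Lemmas 3 and 4, the matrix

$$\Lambda=J_b^{-T}BJ_b^{-1}=\begin{bmatrix}A&H\\H^T&Q\end{bmatrix}$$

is constant. We show that it is a rigid form.

Take admissible angles, set $\dot q_j=\dots=\dot q_6=0$, and let $s=\sum_{k<j}\dot q_ks_k$. Then $(\Lambda-\mathcal I^c)(s,s)$ is twice the energy of the links and rotors before joint $j$, which does not depend on $q_j$. Increasing $q_j$ by $t$ replaces $s$ by $\rho(-t)s$. The coefficient of $e^{2\mathrm it}$ must vanish, for real and hence for complex joint rates. By (P) and polarization,

$$\Lambda-\mathcal I^c=0\quad\text{on }\mathfrak g_-\times\mathfrak g_-.\tag{7}$$

The space $\mathfrak g_-$ is spanned by $(0,n)$ and $(n,y\times n)$, where $y\in s_j$, the vector $n$ is perpendicular to $s_j$, and $n\cdot n=0$. By (P), the axes $s_j,\dots,s_6$ are not all parallel. Turning one of the later joints slightly thus gives infinitely many directions of $s_j$, and infinitely many points $[n]$ of the irreducible conic $n\cdot n=0$.

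Equation (7) gives $n^TQn=0$ at all these points, so $Q=mI_3$. Together with (2), it then gives $n^THn=0$ at these points, so $H+H^T=2\kappa I_3$ for some $\kappa$.

Let $\mathcal I_6$ be the inertia of the last link. The entry $B_{16}$ equals both $\Lambda(s_1,s_6)$ and $\mathcal I_6(s_1,s_6)$. Since the values of $s_1$ span $\mathfrak g$,

$$\Lambda s_6=\mathcal I_6s_6.\tag{8}$$

Pair (8) with the unit translation along $s_6$. By (2), this gives $\kappa=0$. Thus $\Lambda=\mathcal I_\pi$ for a body $\pi$.

*Gravity.* Subtract $\iota\pi$ from the parameters of this arm. Now $B\equiv0$, and $U$ is still a pose function. For $k<j$ we have $\mathcal I^c(\rho(-t)s_k,s_j)=0$ for all $t$, since this is the entry $B_{kj}$. By (P) and conjugation, $\mathcal I^c(\cdot,s_j)$ vanishes on $\mathfrak g_-+\mathfrak g_+$. By (2), it then vanishes on all translations.

So links $j,\dots,6$ have zero linear momentum when they rotate together about $s_j$. This momentum is the derivative of their first mass moment with respect to $q_j$. Hence $\partial U/\partial q_j=0$ at admissible angles, and $U$ is constant by Lemma 4.

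*Viscous friction.* The matrix $D$ has the form of an inertia matrix with rotor terms only. The inertia argument gives $J_b^{-T}DJ_b^{-1}=\mathcal I_{\pi'}$ for some $\pi'=(m',\mu',I')$, and (8) gives $\mathcal I_{\pi'}s_6=0$.

Also, $\mathcal I_{\pi'}(s_1,s_1)=D_{11}$ on an open set of axes, and hence on all axes. Evaluating at $s_6$ gives $D_{11}=0$. Therefore

$$z^TI'z+2(y\times z)\cdot(z\times\mu')+m'|y\times z|^2=0$$

for all real $y,z$. Separating degrees in $y$ gives $\pi'=0$, so $D=0$.

*Coulomb friction.* By Lemmas 3 and 4, $f=J_b^{-T}D'\sigma$ is a constant vector. The identity $f^Ts_1=(D'\sigma)_1$ shows that $f^Ts$ takes the same value on all axes $s$. Comparing $s$ with $-s$ gives $f=0$, so $D'=0$.

Together, the four parts give $Y_i\delta_i\equiv Y_O\pi_i$ for every $i$.

*Proof of (ii).* Suppose that $a_1,a_2$ share a point $P$ and that $b_1,b_2$ share a point $W$. Either point may be at infinity. Choose a pose $x_0$ at which $W\notin a_1\cup a_2$ and the lines $a_i,b_i$ are distinct for every $i$.

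Let $\mathfrak h_P$ and $\mathfrak h_W$ be the three-dimensional spaces spanned by the real lines through $P$ and through $W$. They intersect in the span of the line $\ell=PW$. Their sum is the five-dimensional space reciprocal to $\ell$.

Build arms $i=1,2$ at $x_0$ as follows.

- The second axis passes through $P$ and, with $a_i$ and $\ell$, forms a basis of $\mathfrak h_P$.
- The fourth and fifth axes pass through $W$ and, with $b_i$, form a basis of $\mathfrak h_W$.
- The third axis is the same axis $s$ for both arms, and it does not meet $\ell$.

Both arms are nonsingular at $x_0$. Build each remaining arm by completing $a_i,b_i$ to any basis of axes.

At nearby poses, axes $1,2,4,5,6$ of either of the first two arms span $\mathfrak h_P+\mathfrak h_{W(x)}$. The third joint angles $q_{13}(x)$ and $q_{23}(x)$ therefore have the same local level sets. Measured from $x_0$, they agree on the transversal curve $\exp(ts)x_0$, so they coincide near $x_0$.

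Raising the viscous coefficient of one third joint and lowering the other by the same amount thus gives some $\delta\in\mathcal K$. The function $Y_1\delta_1$ is nonzero and odd in $v$, while every $Y_O\pi$ is even in $v$. The team is not separable. ∎

**Remark 1.** Let $\mathcal K_i=\{\delta_i:Y_i\delta_i\equiv0\}$ be the invisible space of arm $i$ moving alone. Under (S), Theorem 1 gives

$$\mathcal K=\mathcal K_1\oplus\dots\oplus\mathcal K_N\oplus\mathcal T.$$

If the free arms have $r_1,\dots,r_N$ identifiable parameters, the loaded team has exactly $\sum_ir_i-10(N-1)$.

**Remark 2.** Part (ii) concerns the placement, and its counterexample uses viscous friction. A particular team that violates (S) may still be separable.

### 4.3 Adaptive Control Scheme

From now on, Coulomb friction is absent and its coefficients are removed from $\theta$. Both parts of Theorem 1 remain valid, and $Y$ is analytic.

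Let $e_p=p-p_d$, and let $(e_\eta,e_\varepsilon)=\xi_d\otimes\xi^*$ be the quaternion error. Following Verginis et al. (2016), define

$$e=\begin{bmatrix}e_p\\-e_\eta e_\varepsilon\end{bmatrix},\qquad v^r=v_d-Ke,\qquad e_v=v-v^r,$$

where $K=\mathrm{diag}\{k_pI_3,k_\varepsilon I_3\}\succ0$. Put $\Psi=\frac12|e_p|^2+1-e_\eta^2$. Since $\dot e_\eta=\frac12e_\varepsilon^T(\omega-\omega_d)$, we have $\dot\Psi=e^Te_v-e^TKe$. Write $Y_d=Y(x_d,v_d,\dot v_d)$.

**Assumption 1.** The trajectory $x_d$ has bounded continuous derivatives up to order three. For some $\Psi_0\in(0,1)$, all poses that satisfy $\Psi\le\Psi_0$ at some time lie in one compact subset of $\Omega$. There are $T,\kappa_0>0$ such that, for all $t\ge0$ and all $\delta$,

$$\int_t^{t+T}|Y_d\,\delta|^2\ge\kappa_0\,\mathrm{dist}(\delta,\mathcal K)^2.\tag{9}$$

One explicit form of trajectory meets this assumption for every team.

**Lemma 6.** Let $y\in\mathbb R^6$ be exponential coordinates about a pose in $\Omega$, and let $\varpi_{kl}$ be eighteen rationally independent frequencies. For every sufficiently small $\epsilon>0$, the trajectory $y_k(t)=\epsilon\sum_{l=1}^3\sin(\varpi_{kl}t)$ satisfies Assumption 1.

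*Proof.* Only (9) needs proof. The matrix $Y_d$ is a continuous function of the eighteen phases. By Weyl's equidistribution theorem, the averages of $Y_d^TY_d$ over $[t,t+T]$ converge, uniformly in $t$, to its average over the phase torus. It suffices to show that the kernel of this average is $\mathcal K$.

For each $k$, the map from the three phases to $(y_k,\dot y_k,\ddot y_k)$ has rank three at $(0,0,\pi/2)$. Hence the triples $(x,v,\dot v)$ given by the torus contain an open set. If $Y\delta$ vanishes on them, analyticity gives $\delta\in\mathcal K$. ∎

Define $Y_i^r$, $Y_O^r$ and $Y^r$ by replacing $M\dot v+Cv$ in (3) with $M\dot v^r+Cv^r$, leaving the other terms unchanged. Consider the decentralized law

$$\begin{aligned}
u_i&=Y_i^r\hat\theta_i+c_iY_O^r\hat\theta_O^i-c_ie-k_{v_i}e_v+w_{i,d},\\
\dot{\hat\theta}_i&=-\Gamma_i(Y_i^r)^Te_v,\qquad\dot{\hat\theta}{}_O^i=-\gamma_i\Gamma_O(Y_O^r)^Te_v.
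\end{aligned}\tag{10}$$

Here $k_{v_i}>0$, the constant matrices $\Gamma_i,\Gamma_O$ are symmetric positive semidefinite, $\gamma_i\ge0$, and $\bar\gamma=\sum_ic_i\gamma_i>0$. The law of Verginis et al. (2016) corresponds to $\gamma_i=c_i$, $\Gamma_O=I$, and $\Gamma_i$ a positive multiple of the identity.

Put $\hat\theta_O=\sum_ic_i\hat\theta_O^i$, $\hat\theta=(\hat\theta_1,\dots,\hat\theta_N,\hat\theta_O)$ and $\Gamma=\mathrm{diag}\{\Gamma_1,\dots,\Gamma_N,\bar\gamma\Gamma_O\}$. Then

$$\dot{\hat\theta}=-\Gamma(Y^r)^Te_v,\qquad\hat\theta_O^i(t)=\hat\theta_O^i(0)+\frac{\gamma_i}{\bar\gamma}\big(\hat\theta_O(t)-\hat\theta_O(0)\big).\tag{11}$$

Fix $x_0\in\Omega$. Let $E_i\theta_i$ be the body $\pi$ for which $M_O(x_0;\pi)$ is closest to $M_i(x_0;\theta_i)$ in the Frobenius norm. It is the apparent rigid body of arm $i$ at that pose. The map $E_i$ is linear and depends only on kinematic data. Moreover,

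$$Y_i\delta_i\equiv Y_O\pi\quad\Longrightarrow\quad E_i\delta_i=\pi.\tag{12}$$

The next theorem identifies the load that each arm ends up carrying. Its tracking and convergence steps follow the classical arguments of Slotine and Li (1987) and Boyd and Sastry (1986).

**Theorem 2.** Consider a separable team without Coulomb friction, under Assumption 1 and the law (10). Suppose that some $\theta^*\in\theta+\mathcal K$ satisfies $\hat\theta(0)-\theta^*\in\mathrm{im}\,\Gamma$ and $V(0)<\Psi_0$, where

$$V=\Psi+\tfrac12e_v^T\tilde Me_v+\tfrac12(\hat\theta-\theta^*)^T\Gamma^+(\hat\theta-\theta^*).$$

Then all signals are bounded and (5a) holds. The estimate $\hat\theta$ converges to the unique common point $\theta^\infty$ of $\theta+\mathcal K$ and $\hat\theta(0)+\Gamma\mathcal K^\perp$. The contact wrenches satisfy $w_i-Y_O\lambda_i-w_{i,d}\to0$, where the constant bodies

$$\lambda_i=E_i(\theta_i^\infty-\theta_i)+c_i\hat\theta_O^i(0)+\frac{c_i\gamma_i}{\bar\gamma}\big(\theta_O^\infty-\hat\theta_O(0)\big)\tag{13}$$

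sum to $\theta_O$. They depend neither on the trajectory nor on the feedback gains $K,k_{v_i}$.

*Proof.* For $\delta\in\mathcal K$, the total inertia, gravity and friction terms vanish. By the Christoffel choice, so does the total Coriolis matrix. Hence $Y^r\delta=0$. With $\tilde\theta=\hat\theta-\theta^*$ and $k_v=\sum_ik_{v_i}$, equations (4) and (10) give

$$\tilde M\dot e_v+\tilde Ce_v=Y^r\tilde\theta-e-k_ve_v.\tag{14}$$

By (11), $\tilde\theta$ stays in $\mathrm{im}\,\Gamma$. Skew-symmetry then yields

$$\dot V=-e^TKe-k_v|e_v|^2.$$

Thus the pose stays in a compact subset of $\Omega$, $e_\eta^2\ge1-\Psi_0$, and the solution is global and bounded.

Barbalat's lemma gives $e,e_v\to0$, and hence $e_\varepsilon\to0$. Both $\dot e$ and $\dot e_v$ are smooth functions of bounded signals with bounded derivatives. They are uniformly continuous, so they also tend to zero. This proves (5a), and it shows that $Y-Y_d\to0$ and $Y^r-Y_d\to0$.

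Equations (14) and (11) now give $Y_d\tilde\theta\to0$ and $\dot{\tilde\theta}\to0$. Consequently,

$$\int_t^{t+T}|Y_d(t')\tilde\theta(t)|^2\,dt'\to0.$$

By (9), every limit point of $\hat\theta$ lies in $\theta+\mathcal K$. It also lies in $\hat\theta(0)+\Gamma\mathcal K^\perp$, because $(Y^r)^Te_v\perp\mathcal K$.

These two affine spaces have at most one common point. Indeed, if $z\perp\mathcal K$ and $\Gamma z\in\mathcal K$, then $z^T\Gamma z=0$, so $\Gamma z=0$. The bounded signal $\hat\theta$ therefore converges to $\theta^\infty$.

By separability and (12), $Y_i(\theta_i^\infty-\theta_i)\equiv Y_O\pi_i$, with $\pi_i=E_i(\theta_i^\infty-\theta_i)$ and $\theta_O^\infty=\theta_O-\sum_i\pi_i$. Substituting (10) and (11) into $w_i=u_i-Y_i\theta_i$ gives (13). Summing (13) gives $\theta_O$. ∎

**Remark 3.** Let $\Gamma\succ0$, as in the original law. Formula (13) is then an affine function of the initial estimates. It maps onto $\{\sum_i\lambda_i=\theta_O\}$, because the choice $\hat\theta_i(0)=\theta_i+\iota_i\pi_i$, $\hat\theta_O^i(0)=\theta_O$ with $\sum_i\pi_i=0$ gives $\lambda_i=c_i\theta_O+\pi_i$. By (9), objective (5b) holds only if $\lambda_i=c_i\theta_O$ for all $i$. Among the initial estimates covered by Theorem 2, it thus holds only on an affine subspace of codimension $10(N-1)$. For all the others, a spurious internal wrench persists although the tracking error vanishes.

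### 4.4 Exact Load Sharing

Let $\Theta$ be a nonempty bounded open set whose closure consists of physical parameter vectors. Fix an initial state with $\Psi+\frac12e_v^T\tilde Me_v\le\Psi_0/2$ for all $\theta\in\Theta$.

A *calibration of size $n$* is a continuous map $\zeta:\Theta\to\mathbb R^n$ whose value is supplied off-line. A *controller* is any deterministic causal rule that computes the torques from $\zeta(\theta)$ and the joint motions of all arms, and that yields unique closed-loop solutions in $\Omega$. It may be centralized.

For the upper bound we use the calibration

$$\zeta_i=E_i\theta_i-c_i\textstyle\sum_lE_l\theta_l\in\mathbb R^{10}.\tag{15}$$

Its size is $10(N-1)$, since $\sum_i\zeta_i=0$. With $P_i$ the orthogonal projector onto $\ker E_i$, we choose in (10)

$$\hat\theta_i(0)=\iota_i\zeta_i,\quad\hat\theta_O^i(0)=0,\quad\Gamma_i=k_\theta P_i,\quad\Gamma_O=k_\theta I,\quad\gamma_i=1.\tag{16}$$

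Each arm thus freezes ten combinations of its estimates and adapts all the others.

**Theorem 3.** Consider a team without Coulomb friction, under Assumption 1, with $\Theta$ and the initial state as above.

(i) If a controller with a calibration of size $n$ achieves (5) for all $\theta\in\Theta$, then $n\ge10(N-1)$. The inequality is strict if the team is not separable.

(ii) If the team is separable, in particular if (S) holds, then for all sufficiently large $k_\theta$ the communication-free law (10), (15), (16) achieves (5) for all $\theta\in\Theta$.

*Proof.* (i) Define a linear map from $\mathcal K$ to tuples of functions by

$$(\mathcal L\delta)_i=Y_i\delta_i+c_iY_O\delta_O=Y_i(\delta_i+c_i\iota_i\delta_O).$$

On transfers, $(\mathcal L\delta)_i=Y_O(\pi_i-c_i\sum_l\pi_l)$, so $\mathcal L$ has rank $10(N-1)$ on $\mathcal T$. If the team is not separable, some $(\mathcal L\delta)_i$ is not of the form $Y_O\pi$, and the rank on $\mathcal K$ is larger.

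Suppose that $n<\mathrm{rank}\,\mathcal L$. Choose an $(n+1)$-dimensional subspace of $\mathcal K$ on which $\mathcal L$ is injective, and fix $\theta\in\Theta$. By the Borsuk–Ulam theorem, a continuous map from an $n$-sphere to $\mathbb R^n$ takes equal values at two antipodal points. Applied to a small sphere in this subspace, it gives $\delta\neq0$ with $\theta\pm\delta\in\Theta$ and $\zeta(\theta+\delta)=\zeta(\theta-\delta)$.

These two plants have the same calibration and the same coupled dynamics. They therefore have the same torques and the same motion. By (3), their errors in (5b) differ by $2(\mathcal L\delta)_i$.

For some $i$ this function is nonzero. The vector with $i$th block $\delta_i+c_i\iota_i\delta_O$ and all other blocks zero then lies outside $\mathcal K$. By (9) and (5a), $(\mathcal L\delta)_i$ does not tend to zero along the motion. So (5b) fails for at least one of the two plants.

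(ii) Put $\bar\pi=\sum_lE_l\theta_l$, and define

$$\theta_i^*=\theta_i-c_i\iota_i\bar\pi,\qquad\theta_O^*=\theta_O+\bar\pi.$$

Then $\theta^*-\theta\in\mathcal T$ and $E_i\theta_i^*=\zeta_i=E_i\hat\theta_i(0)$. Hence $\hat\theta(0)-\theta^*\in\mathrm{im}\,\Gamma$. This vector is bounded uniformly on $\Theta$, so $V(0)<\Psi_0$ for large $k_\theta$, and Theorem 2 applies.

Since $E_i\hat\theta_i$ is constant, $E_i(\theta_i^\infty-\theta_i)=-c_i\bar\pi$. Separability gives $\theta_O^\infty=\theta_O+\bar\pi$. Formula (13) becomes

$$\lambda_i=-c_i\bar\pi+c_i(\theta_O+\bar\pi)=c_i\theta_O,$$

which proves (5b). ∎

## 5. Examples

*Floor-mounted arms.* If all first axes are vertical, condition (S) says that the last axes are pairwise skew. Generic grasps satisfy it, even when the arms are identical. Flanges that face each other along one line, or that point at a common center, do not. For such placements, Theorem 1(ii) gives arms whose friction cannot be separated.

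*An anthropomorphic arm.* With a spherical wrist and link lengths $l_2,l_3$, the determinant $\Delta$ is a constant multiple of

$$\sin q_3\,\sin q_5\,\big(l_2\cos q_2+l_3\cos(q_2+q_3)\big).$$

The product $\sin q_3\cos(q_2+q_3)$ contains a second harmonic of $q_3$, so the elbow is the pivot.

*Unequal shares.* Suppose that the arm models are exact and frozen, so that $\hat\theta_i=\theta_i$ and $\Gamma_i=0$. Take $\hat\theta_O^i(0)=0$, the original weights $\gamma_i=c_i$, and $\Gamma_O\succ0$ large enough for Theorem 2 to apply. Formula (13) gives

$$\lambda_i=\frac{c_i^2}{\sum_lc_l^2}\,\theta_O.$$

A requested split of 75% and 25% becomes 90% and 10%. This is why (16) uses equal weights $\gamma_i$.

## 6. Conclusion

For 6R arms with known kinematics, placed so that any two have skew first or skew last axes, a rigid grasp hides exactly one rigid body per arm. With an exciting trajectory, a small initial tracking error and no Coulomb friction, $10(N-1)$ calibration numbers are necessary and sufficient for asymptotically exact load sharing without force/torque sensors. The results assume exact measurements and have not been tested experimentally. Open questions include the sensitivity to noise near placements that violate (S), prismatic and redundant arms, and compliant grasps.

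## References

Aghili, F. (2022). Adaptive machine learning for cooperative manipulators. arXiv:2209.02223.

Atkeson, C.G., An, C.H., and Hollerbach, J.M. (1986). Estimation of inertial parameters of manipulator loads and links. *International Journal of Robotics Research*, 5(3).

Boyd, S. and Sastry, S.S. (1986). Necessary and sufficient conditions for parameter convergence in adaptive control. *Automatica*, 22(6).

Culbertson, P., Slotine, J.-J.E., and Schwager, M. (2021). Decentralized adaptive control for collaborative manipulation of rigid bodies. *IEEE Transactions on Robotics*, 37.

Erhart, S. and Hirche, S. (2015). Internal force analysis and load distribution for cooperative multi-robot manipulation. *IEEE Transactions on Robotics*, 31(5).

Fan, T., Weng, H., and Murphey, T. (2017). Decentralized and recursive identification for cooperative manipulation of unknown rigid body with local measurements. arXiv:1709.01555.

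Flight, J. and Gosselin, C. (2026). A generalized theory of load distribution in redundantly-actuated robotic systems. arXiv:2603.11431.

Gautier, M. (1991). Numerical calculation of the base inertial parameters of robots. *Journal of Robotic Systems*, 8(4).

Hegedüs, G., Schicho, J., and Schröcker, H.-P. (2013). The theory of bonds: A new method for the analysis of linkages. *Mechanism and Machine Theory*, 70.

Khalil, W. and Bennis, F. (1995). Symbolic calculation of the base inertial parameters of closed-loop robots. *International Journal of Robotics Research*, 14(2).

Pottmann, H. and Wallner, J. (2001). *Computational Line Geometry*. Springer.

Ros, J., Iriarte, X., and Mata, V. (2012). 3D inertia transfer concept and symbolic determination of the base inertial parameters. *Mechanism and Machine Theory*, 49.

Slotine, J.-J.E. and Li, W. (1987). On the adaptive control of robot manipulators. *International Journal of Robotics Research*, 6(3).

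Sun, G., Ding, Y., and Zhu, X. (2025). A geometric method for base parameter analysis in robot inertia identification based on projective geometric algebra. arXiv:2509.02071.

Verginis, C.K., Mastellaro, M., and Dimarogonas, D.V. (2016). Robust quaternion-based cooperative manipulation without force/torque information. arXiv:1610.01297.

Verginis, C.K., Mastellaro, M., and Dimarogonas, D.V. (2017). Robust cooperative manipulation without force/torque measurements: Control design and experiments. arXiv:1710.11088.

Verginis, C.K., Zelazo, D., and Dimarogonas, D.V. (2019). Cooperative manipulation via internal force regulation: A rigidity theory perspective. arXiv:1911.01297.

Wensing, P.M., Niemeyer, G., and Slotine, J.-J.E. (2024). A geometric characterization of observability in inertial parameter identification. *International Journal of Robotics Research*. arXiv:1711.03896.
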